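# A SHORT PROOF OF THE CASAS–RAYMOND ERROR ESTIMATE FOR DIRICHLET BOUNDARY CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate of Casas and Raymond for Dirichlet boundary control of a monotone semilinear elliptic equation with bound constraints. The domain is a convex polygon, and both control and state are approximated by continuous piecewise linear functions on quasi-uniform nonobtuse meshes. Suppose that a local solution satisfies the second order sufficient condition and that its adjoint state belongs to $W^{2,p}(\Omega)$, $2<p<\infty$. Then discrete local solutions converging to it in $L^2(\Gamma)$ do so with order $h^{1-1/p}$. The proof needs no discrete adjoint state, no regularity of the discrete controls, no $W^{1,p}$ theory of the Ritz projection, and no fractional Sobolev spaces.

**Key words.** Dirichlet control, semilinear elliptic equation, finite elements, error estimates

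**AMS subject classifications.** 49M25, 65N15, 65N30

## 1. Introduction.

This paper concerns the finite element approximation of a semilinear elliptic control problem in which the control is the boundary value of the state and is subject to pointwise bounds. For convex polygons and nonobtuse meshes, Casas and Raymond [5, Theorem 7.1] proved that

$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{1-1/p}$$

near a local solution $\bar u$ satisfying the second order sufficient condition. Here $p>2$ is such that the adjoint state lies in $W^{2,p}(\Omega)$. Our aim is an elementary proof of this theorem, with the same assumptions on the data and the same exponent. We read the mesh hypothesis of [5] as quasi-uniformity; see Remark 4.1.

The proof in [5] compares the derivatives of the continuous and discrete cost functionals at the discrete solution. It therefore needs uniform fractional regularity of $\bar u_h$. This comes from a separate paper [6] on the stability of projections onto convex sets. The proof also uses a discrete adjoint state and its discrete normal derivative, the $W^{1,r}$-stability of the Ritz projection, earlier error estimates for very weak solutions and for semilinear equations, and a specially weighted quasi-interpolant of $\bar u$.

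Much of the later work deals with linear-quadratic problems. May, Rannacher, and Vexler [12] treated the unconstrained case. Apel, Mateos, Pfefferer, and Rösch [1] obtained better rates for smoother data and allowed nonconvex polygons. Pfefferer and Vexler [13] covered convex polyhedra. For nonconvex problems, Casas and Tröltzsch [7] gave an abstract theorem that derives error estimates from second order conditions, and applied it to a quasilinear equation. We know of no shorter proof of the semilinear result of [5].

Our proof rests on four observations.

1. Green's formula for the *continuous* adjoint state, tested with the *discrete* linearized state, turns the discrete optimality condition into a single inequality for the error (Lemma 6.4). No discrete adjoint state and no regularity of $\bar u_h$ are needed. For linear-quadratic problems, the consistency error is evaluated at the continuous adjoint state in [1, Theorem 3.2], and our lemma is a nonlinear counterpart of that argument.

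2. As in [5, (5.23)], the exponent comes from an $L^{p'}$ bound for the gradient of a discrete extension of the control. We derive it from an energy estimate weighted by the distance to the boundary (Proposition 5.5). Such estimates are known: see Larson and Massing [11] and especially [13, Theorem 14], where a smoothed distance is used. On a nonobtuse mesh the estimate takes a few lines, because the distance function of a convex polygon is discretely superharmonic. The corresponding sign is used at the continuous level by Pfefferer and Winkler [14, Lemma 2.1].

3. The ordinary Lagrange interpolant of $\bar u$ is an adequate comparison function (Lemma 6.2). It violates complementarity only on edges where both factors are small. This device is familiar from obstacle problems; see Falk [9] and Brezzi, Hager, and Raviart [3]. It replaces Lemmas 7.5 and 7.6 of [5].

4. In two dimensions, a finite element function of bounded energy has bounded oscillation on every triangle. With the discrete maximum principle, this bounds the discrete states uniformly, without any growth condition on the nonlinearity (Proposition 5.2).

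The concluding compactness argument is the usual one; see [5, Lemma 7.2] and [7]. Apart from elementary facts on Sobolev spaces, the proof uses only $H^2$-regularity in convex domains and the standard interpolation and scaling estimates listed in section 4. No lemma of [5] is used in it.

Sections 2 and 3 describe the problem and the optimality conditions, and section 4 describes the discretization. Section 5 contains the estimates for the discrete equations. The main result, Theorem 6.1, is stated and proved in section 6.

## 2. The control problem.

Let $\Omega\subset\mathbb R^2$ be a bounded convex open polygon with boundary $\Gamma$ and outer normal $\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_\Gamma$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$. We also set

$$V=H^2(\Omega)\cap H_0^1(\Omega),\qquad a(w,\chi)=\int_\Omega\nabla w\cdot\nabla\chi\,dx .$$

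Given $N>0$ and real numbers $\alpha<\beta$, the problem is

$$
\text{(P)}\qquad
\begin{cases}
\displaystyle \min\ J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\|u\|_\Gamma^2,\\[1ex]
u\in U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\ \text{a.e.}\}.
\end{cases}
$$

The state $y_u\in L^\infty(\Omega)$ solves $-\Delta y=f(x,y)$ in $\Omega$, $y=u$ on $\Gamma$, in the transposition sense:

$$(y_u,-\Delta\psi)+(u,\partial_\nu\psi)_\Gamma-(f(y_u),\psi)=0\qquad\forall\psi\in V.\tag{2.1}$$

From now on we omit the argument $x$ and denote derivatives in $y$ by subscripts. The functions $L$ and $f$ are measurable in $x$ and of class $C^2$ in $y$. As in [5], we assume the following for some $\bar p>2$ and every $M>0$, with bounds that are uniform in $x$.

(A1) $L(0)\in L^1(\Omega)$. For $|y|\le M$, $|L_y|$ is dominated by a function in $L^{\bar p}(\Omega)$, and $L_{yy}$ is bounded and Lipschitz in $y$.

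(A2) $f(0)\in L^{\bar p}(\Omega)$ and $f_y\le0$. For $|y|\le M$, $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is Lipschitz in $y$.

We shall use the following form of $H^2$-regularity in convex domains [10, Theorem 3.2.1.2].

(R) If $b\in L^\infty(\Omega)$ and $-K\le b\le0$, then $-\Delta-b:V\to L^2(\Omega)$ is an isomorphism. The norm of its inverse is bounded in terms of $\Omega$ and $K$.

## 3. Optimality conditions.

This section records the hypotheses on $\bar u$. We fix $\bar u\in U^{ad}$ with state $\bar y\in L^\infty(\Omega)$ and put $\bar b=f_y(\bar y)$. The adjoint state $\bar\phi\in V\subset C(\bar\Omega)$ and the function $H$ are defined by

$$-\Delta\bar\phi=H_y(\bar y),\qquad H(x,y)=L(x,y)+\bar\phi(x)f(x,y).\tag{3.1}$$

Let $\bar d=N\bar u-\partial_\nu\bar\phi$. The *first order condition* is

$$(\bar d,u-\bar u)_\Gamma\ge0\qquad\forall u\in U^{ad}.\tag{3.2}$$

Equivalently, $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\partial_\nu\bar\phi/N)$. In particular,

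$$\bar u=\alpha\ \text{ where }\bar d>0,\qquad \bar u=\beta\ \text{ where }\bar d<0.\tag{3.3}$$

For $v\in L^2(\Gamma)$, the linearized state $Sv\in L^2(\Omega)$ is defined by

$$(Sv,-\Delta\psi-\bar b\psi)+(v,\partial_\nu\psi)_\Gamma=0\qquad\forall\psi\in V.\tag{3.4}$$

Thus $-S$ is the adjoint of the map $F\mapsto\partial_\nu(-\Delta-\bar b)^{-1}F$. By (R) and the compactness of the trace $H^1(\Omega)\to L^2(\Gamma)$, the operator $S:L^2(\Gamma)\to L^2(\Omega)$ is compact.

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Gamma)$ such that $\bar dv=0$ and

$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta.\tag{3.5}$$

The *second order sufficient condition* is

$$N\|v\|_\Gamma^2+\int_\Omega H_{yy}(\bar y)(Sv)^2\,dx>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.6}$$

The left-hand side is $J''(\bar u)v^2$, and (3.2) and (3.6) are exactly the sufficient conditions of [5, Theorem 3.5]. We use them only in the form written here.

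Finally, we fix any exponent $p$ such that

$$2<p<\infty,\qquad\bar\phi\in W^{2,p}(\Omega),\tag{3.7}$$

and we put $s=1-1/p$ and $p'=p/(p-1)$. Such exponents exist, since $\Delta\bar\phi\in L^{\bar p}(\Omega)$ and $\Omega$ is a convex polygon [10, Chapter 4]. The exponent in [5, Theorems 3.4 and 7.1] is one of them.

The next fact is known; see [4, Lemma A.2] and [13, Lemma 1 and Theorem 4]. We include a proof.

**Lemma 3.1.** *There exists $g\in W^{1,p}(\Omega)\subset C(\bar\Omega)$ with $g=\partial_\nu\bar\phi$ on $\Gamma$.*

*Proof.* At each corner the two normals are linearly independent, so there is a vector whose scalar product with each of them is $1$. Triangulate $\Omega$ by diagonals and interpolate these vectors linearly. This gives a Lipschitz field $X$ with $X\cdot\nu=1$ on $\Gamma$. Since $\bar\phi$ vanishes on $\Gamma$, we have $\nabla\bar\phi=(\partial_\nu\bar\phi)\nu$ there. Take $g=X\cdot\nabla\bar\phi$. ∎

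Under (3.2), we may therefore regard $\bar u$ and $\bar d$ as continuous functions on $\Gamma$, and (3.3) holds at every point.

## 4. Numerical approximation of (P).

Let $\{\mathcal T_h\}$ be a family of conforming triangulations of $\bar\Omega$, where $h$ is the largest diameter of a triangle. We make two assumptions.

(H1) The family is quasi-uniform: there is $\kappa>0$ such that every $T\in\mathcal T_h$ contains a disc of diameter $\kappa h$.

(H2) No triangle has an obtuse angle.

*Remark* 4.1. In [5], both the diameter and the diameter of the inscribed disc are introduced, but hypothesis (H1) as printed there mentions only the first. The proofs in [5] use inverse inequalities and $W^{1,r}$ estimates for quasi-uniform meshes, so we state the hypothesis in that form.

Let $Y_h$ be the space of continuous piecewise affine functions, $Y_{h0}=Y_h\cap H_0^1(\Omega)$, and $U_h$ the space of traces of $Y_h$. We denote the nodes by $x_i$, the nodal basis by $\lambda_i$, and nodal values by $w_i=w(x_i)$. Lagrange interpolation, in $\Omega$ or on $\Gamma$, is denoted by $I_h$. The letter $C$ stands for constants that do not depend on $h$ or on the discrete functions involved.

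By (H1), the following standard estimates hold [2, Chapter 4]:

$$\|\psi-I_h\psi\|_{W^{1,r}(\Omega)}\le Ch\|\psi\|_{W^{2,r}(\Omega)},\qquad 2\le r<\infty,\tag{4.1}$$

$$\operatorname{osc}_T w\le Ch^{1-2/r}\|\nabla w\|_{L^r(T)},\qquad 2<r<\infty,\tag{4.2}$$

$$\|w\|^2\simeq h^2\sum_iw_i^2,\qquad\|w\|_\Gamma^2\simeq h\sum_{x_i\in\Gamma}w_i^2\qquad(w\in Y_h).\tag{4.3}$$

Here $\operatorname{osc}=\max-\min$, and $\simeq$ denotes equivalence uniformly in $h$. Estimate (4.2) is Morrey's inequality after scaling. For affine $w$ it also holds with $r=2$. The extension $E_hv\in Y_h$ of $v\in U_h$ by zero at the interior nodes satisfies

$$\|E_hv\|_{H^1(\Omega)}\le Ch^{-1/2}\|v\|_\Gamma.\tag{4.4}$$

Since $\sum_i\lambda_i=1$, for $w,\chi\in Y_h$ we have

$$\int_T\nabla w\cdot\nabla\chi\,dx=\sum_{\{i,j\}\subset T}c_{ij}^T(w_i-w_j)(\chi_i-\chi_j),\qquad c^T_{ij}=-\int_T\nabla\lambda_i\cdot\nabla\lambda_j\,dx,\tag{4.5}$$

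where the sum runs over the three edges of $T$. The coefficient $c_{ij}^T$ is half the cotangent of the opposite angle, so it is nonnegative by (H2). Summing over $T$, we obtain

$$a(w,\chi)=\sum_{\{i,j\}}c_{ij}(w_i-w_j)(\chi_i-\chi_j),\qquad0\le c_{ij}\le C.\tag{4.6}$$

For $u_h\in U_h$, the discrete state $y_h=y_h(u_h)\in Y_h$ is defined by

$$y_h=u_h\ \text{ on }\Gamma,\qquad a(y_h,\chi)=(f(y_h),\chi)\quad\forall\chi\in Y_{h0}.\tag{4.7}$$

As $f_y\le0$, this is the Euler equation of a strictly convex coercive function of finitely many variables. Hence it has a unique solution, which is a $C^1$ function of $u_h$ by the implicit function theorem. The discrete problem is

$$(\mathrm P_h)\qquad\min\ J_h(u_h)=\int_\Omega L(y_h(u_h))\,dx+\frac N2\|u_h\|_\Gamma^2,\qquad u_h\in U_h^{ad}=U_h\cap U^{ad}.$$

By the chain rule, for $v\in U_h$,

$$J_h'(u_h)v=(L_y(y_h),z)+N(u_h,v)_\Gamma,\tag{4.8}$$

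where $z\in Y_h$ solves, with $b=f_y(y_h)$,

$$z=v\ \text{ on }\Gamma,\qquad a(z,\chi)=(bz,\chi)\quad\forall\chi\in Y_{h0}.\tag{4.9}$$

We call $\bar u_h\in U_h^{ad}$ *stationary* if $J_h'(\bar u_h)(u_h-\bar u_h)\ge0$ for all $u_h\in U_h^{ad}$. Every local solution of $(\mathrm P_h)$ is stationary.

## 5. Numerical analysis of the state and linearized equations.

We first bound the discrete states, using the discrete maximum principle of Ciarlet and Raviart [8] in the following form.

**Lemma 5.1.** *Let $w\in Y_h$ satisfy $w\le0$ on $\Gamma$, and $a(w,\lambda_i)\le0$ whenever $w_i>0$. Then $w\le0$.*

*Proof.* The function $\chi=I_h(w^+)$ belongs to $Y_{h0}$. By (4.6),

$$a(\chi,\chi)\le a(w,\chi)=\sum_iw_i^+a(w,\lambda_i)\le0 .$$

Hence $\chi=0$. ∎

**Proposition 5.2.** *For all $h$ and all $u_h\in U_h^{ad}$, we have $\|y_h(u_h)\|_{L^\infty(\Omega)}\le C$.*

*Proof.* Let $M=\max\{|\alpha|,|\beta|\}$. Write $y_h=\xi+\zeta$, where $\zeta\in Y_{h0}$ and $a(\xi,\chi)=0$ for all $\chi\in Y_{h0}$. Lemma 5.1, applied to $\pm\xi-M$, gives $|\xi|\le M$. Since $f$ is nonincreasing,

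$$\|\nabla\zeta\|^2=(f(\xi+\zeta),\zeta)\le(f(\xi),\zeta)\le C\|\nabla\zeta\|.$$

By (4.2) with $r=2$, there is thus a constant $M_1\ge M$ such that $\operatorname{osc}_Ty_h\le M_1$ for every $T$.

Let $\omega\in V$ solve $-\Delta\omega=f(0)$, and let $\omega_h\in Y_{h0}$ be its Galerkin approximation. Then $\|\nabla(\omega_h-I_h\omega)\|\le\|\nabla(\omega-I_h\omega)\|\le Ch$. By (4.3) and Poincaré's inequality,

$$\|\omega_h\|_{L^\infty(\Omega)}\le\|\omega\|_{L^\infty(\Omega)}+Ch^{-1}\|\omega_h-I_h\omega\|\le M_2,$$

with $M_2$ independent of $h$.

The function $w=y_h-\omega_h-M_1-M_2$ is nonpositive on $\Gamma$. If $w_i>0$, then $x_i$ is an interior node and $y_h(x_i)>M_1$. Hence $y_h\ge0$ on the support of $\lambda_i$, and

$$a(w,\lambda_i)=(f(y_h)-f(0),\lambda_i)\le0.$$

Lemma 5.1 yields $y_h\le M_1+2M_2$. The lower bound follows in the same way from $w=\omega_h-y_h-M_1-M_2$. ∎

In the rest of this section, $b\in L^\infty(\Omega)$ satisfies $-K\le b\le0$, and constants may depend on $K$. The next lemma says that a discrete solution is almost a solution in the transposition sense.

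**Lemma 5.3.** *Let $w\in Y_h$ and $F\in L^2(\Omega)$ satisfy $a(w,\chi)=(bw+F,\chi)$ for all $\chi\in Y_{h0}$. If $\tilde w\in Y_h$ has the same trace as $w$, then*

$$\|w\|_{H^1(\Omega)}\le C\big(\|\tilde w\|_{H^1(\Omega)}+\|F\|\big).\tag{5.1}$$

*Moreover, for $r\in\{2,p\}$, with conjugate exponent $r'$, and $\psi\in V\cap W^{2,r}(\Omega)$,*

$$\big|(w,-\Delta\psi-b\psi)+(w,\partial_\nu\psi)_\Gamma-(F,\psi)\big|\le Ch\big(\|\nabla w\|_{L^{r'}(\Omega)}+\|w\|+\|F\|\big)\|\psi\|_{W^{2,r}(\Omega)}.\tag{5.2}$$

*Proof.* With $\chi=w-\tilde w$ we have

$$a(\chi,\chi)\le a(\chi,\chi)-(b\chi,\chi)=(b\tilde w+F,\chi)-a(\tilde w,\chi),$$

which gives (5.1). By Green's formula, the expression in (5.2) equals $a(w,\psi)-(bw+F,\psi)$. It is unchanged if $\psi$ is replaced by $\psi-I_h\psi$. Now apply Hölder's inequality and (4.1). ∎

**Lemma 5.4.** *Let $w\in L^2(\Omega)$, $v\in L^2(\Gamma)$, and $\epsilon\ge0$. Suppose that*

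$$R(\psi)=(w,-\Delta\psi-b\psi)+(v,\partial_\nu\psi)_\Gamma$$

*satisfies $|R(\psi)|\le\epsilon\|\psi\|_{H^2(\Omega)}$ for all $\psi\in V$. Then*

$$\|w\|\le C(\|v\|_\Gamma+\epsilon),\qquad\|w-Sv\|\le C\big(\epsilon+\|b-\bar b\|\,\|w\|\big).$$

*Proof.* For the first estimate, use (R) to choose $\psi$ with $-\Delta\psi-b\psi=w$. For the second, choose $\psi$ with $-\Delta\psi-\bar b\psi=w-Sv$. By (3.4),

$$\|w-Sv\|^2=R(\psi)+((b-\bar b)w,\psi),$$

and $\|\psi\|_{L^\infty(\Omega)}\le C\|\psi\|_{H^2(\Omega)}\le C\|w-Sv\|$. ∎

**Proposition 5.5.** *Let $v\in U_h$, and let $z\in Y_h$ solve* (4.9). *Then*

$$\|z\|+h^{1/2}\|\nabla z\|\le C\|v\|_\Gamma,\tag{5.3}$$

$$\|z-Sv\|\le C\big(h^{1/2}+\|b-\bar b\|\big)\|v\|_\Gamma,\tag{5.4}$$

$$\|\nabla z\|_{L^{p'}(\Omega)}\le Ch^{-1/p}\|v\|_\Gamma.\tag{5.5}$$

*Proof.* From (5.1) and (4.4) we get $\|z\|_{H^1(\Omega)}\le Ch^{-1/2}\|v\|_\Gamma$. By (5.2) with $r=2$, Lemma 5.4 applies with $\epsilon=Ch^{1/2}\|v\|_\Gamma$. This proves (5.3) and (5.4).

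To prove (5.5), let $\rho=\operatorname{dist}(\cdot,\Gamma)$. By convexity, $\rho=\min_k\ell_k$ in $\bar\Omega$, where the affine function $\ell_k$ is the distance to the line containing the $k$th side. Given an interior node $x_i$, choose $\ell=\ell_k$ with $\ell(x_i)=\rho_i$. Since $\rho\le\ell$, (4.6) gives

$$a(I_h\rho,\lambda_i)=\sum_jc_{ij}(\rho_i-\rho_j)\ge\sum_jc_{ij}\big(\ell(x_i)-\ell(x_j)\big)=a(\ell,\lambda_i)=0.$$

At a boundary node, $|a(I_h\rho,\lambda_i)|\le Ch$, because $\rho$ is Lipschitz. Multiply the identity

$$(\rho_i+\rho_j)(z_i-z_j)^2=2(z_i-z_j)(\rho_iz_i-\rho_jz_j)-(\rho_i-\rho_j)(z_i^2-z_j^2)$$

by $c_{ij}$ and sum over the edges. Since $I_h(\rho z)\in Y_{h0}$, we obtain from (4.9), (4.3), and (5.3) that

$$
\begin{aligned}
\sum_{\{i,j\}}c_{ij}(\rho_i+\rho_j)(z_i-z_j)^2&=2a(z,I_h(\rho z))-\sum_iz_i^2\,a(I_h\rho,\lambda_i)\\
&\le2(bz,I_h(\rho z))+Ch\sum_{x_i\in\Gamma}z_i^2\le C\|v\|_\Gamma^2 .
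\end{aligned}
$$

On a triangle having the edge $\{i,j\}$, we have $\rho\le\rho_i+\rho_j+h$. Therefore (4.5) and (5.3) imply

$$\int_\Omega(\rho+h)|\nabla z|^2\,dx\le C\|v\|_\Gamma^2+2h\|\nabla z\|^2\le C\|v\|_\Gamma^2.\tag{5.6}$$

Define $q>2$ by $1/q=1/2-1/p$. Then

$$\int_\Omega(\rho+h)^{-q/2}dx\le\sum_k\int_\Omega(\ell_k+h)^{-q/2}dx\le C\int_0^\infty(\tau+h)^{-q/2}d\tau\le Ch^{1-q/2}.$$

Thus $\|(\rho+h)^{-1/2}\|_{L^q(\Omega)}\le Ch^{-1/p}$. Since $1/p'=1/2+1/q$, Hölder's inequality and (5.6) give (5.5). ∎

## 6. Error estimates.

We can now state the main result.

**Theorem 6.1.** *Assume* (A1), (A2), (H1), *and* (H2). *Let $\bar u\in U^{ad}$ satisfy* (3.2) *and* (3.6), *and let $p$ satisfy* (3.7). *There exist $\varepsilon>0$ and $C>0$, independent of $h$, such that every stationary point $\bar u_h$ of $(\mathrm P_h)$ with $\|\bar u_h-\bar u\|_\Gamma\le\varepsilon$ satisfies*

$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{1-1/p}.\tag{6.1}$$

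*In particular,* (6.1) *holds for every family of local solutions of $(\mathrm P_h)$ converging to $\bar u$ in $L^2(\Gamma)$.*

The last assertion is Theorem 7.1 of [5]. It follows from the first one for small $h$, and from the boundedness of $U^{ad}$ for the remaining $h$. We prepare the proof with three lemmas, under the hypotheses of the theorem. Recall that $s=1-1/p$.

**Lemma 6.2.** *The interpolant $I_h\bar u$ belongs to $U_h^{ad}$ and has an extension in $Y_h$ that is bounded in $H^1(\Omega)$ uniformly in $h$. Moreover,*

$$\|I_h\bar u-\bar u\|_\Gamma\le Ch^s,\qquad|(\bar d,I_h\bar u-\bar u)_\Gamma|\le Ch^{2s}.\tag{6.2}$$

*Proof.* Admissibility is clear. With $g$ from Lemma 3.1, the function $\tilde u=\operatorname{Proj}_{[\alpha,\beta]}(g/N)$ belongs to $W^{1,p}(\Omega)$ and has trace $\bar u$. On each triangle, $|\nabla I_h\tilde u|\le Ch^{-1}\operatorname{osc}_T\tilde u$. Hence $\|\nabla I_h\tilde u\|_{L^p(T)}\le C\|\nabla\tilde u\|_{L^p(T)}$ by (4.2), and $I_h\tilde u$ is the required extension.

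For a boundary edge $E$, let $T_E$ be the triangle containing it and put $\delta_E=\operatorname{osc}_Eg$. There are at most $C/h$ such edges. By (4.2) and Hölder's inequality for sums,

$$\sum_Eh\,\delta_E^2\le Ch^{3-4/p}\sum_E\|\nabla g\|_{L^p(T_E)}^2\le Ch^{3-4/p}\,h^{-(1-2/p)}\|\nabla g\|^2_{L^p(\Omega)}\le Ch^{2s}.$$

On $E$ we have $|I_h\bar u-\bar u|\le\operatorname{osc}_E\bar u\le\delta_E/N$, which proves the first estimate.

If $\bar d$ has no zero on $E$, then $\bar u$ is constant on $E$ by (3.3), so $I_h\bar u=\bar u$ there. Otherwise $|\bar d|\le\operatorname{osc}_E\bar d\le2\delta_E$ on $E$. In both cases $|\bar d\,(I_h\bar u-\bar u)|\le2\delta_E^2/N$ on $E$, which proves the second estimate. ∎

Given $\bar u_h\in U_h^{ad}$, we write

$$\bar y_h=y_h(\bar u_h),\qquad e=\bar u_h-\bar u,\qquad v=\bar u_h-I_h\bar u,\qquad\eta=\bar y_h-\bar y,$$

and we let $z$ solve (4.9) with this $v$ and $b=f_y(\bar y_h)$. By (6.2),

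$$\|v-e\|_\Gamma\le Ch^s.\tag{6.3}$$

By Proposition 5.2, all the states involved take values in a fixed interval. The bounds in (A1) and (A2) therefore hold uniformly in $h$.

**Lemma 6.3.** *For every $\bar u_h\in U_h^{ad}$,*

$$\|\eta\|\le C(h+\|e\|_\Gamma),\qquad\|\eta-Se\|\le C(h+\|e\|_\Gamma^2).\tag{6.4}$$

*Proof.* Apply Lemma 5.3 to $w=\bar y_h$, with $b=0$ and $F=f(\bar y_h)$, which is bounded in $L^2(\Omega)$. Taking $\tilde w=I_h\tilde u+E_hv$ and using (4.4), (6.3), and $s>1/2$, we get

$$\|\bar y_h\|_{H^1(\Omega)}\le C(1+h^{-1/2}\|e\|_\Gamma).$$

Now use (5.2) with $r=2$ and subtract (2.1). For all $\psi\in V$,

$$\big|(\eta,-\Delta\psi-\hat b\psi)+(e,\partial_\nu\psi)_\Gamma\big|\le C(h+h^{1/2}\|e\|_\Gamma)\|\psi\|_{H^2(\Omega)},\qquad\hat b=\int_0^1f_y(\bar y+\theta\eta)\,d\theta.$$

Here $-C\le\hat b\le0$ and $|\hat b-\bar b|\le C|\eta|$. Lemma 5.4 gives the first estimate, together with

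$$\|\eta-Se\|\le C\big(h+h^{1/2}\|e\|_\Gamma+\|\eta\|^2\big).$$

The second estimate follows by Young's inequality. ∎

**Lemma 6.4.** *Let $\bar u_h$ be stationary, and put $\mu=\int_0^1H_{yy}(\bar y+\theta\eta)\,d\theta$. Then*

$$(\bar d,e)_\Gamma+N(e,v)_\Gamma+(\mu\eta,z)\le Ch^s(\|e\|_\Gamma+h^s).\tag{6.5}$$

*Proof.* Apply (5.2) with $w=z$, $b=f_y(\bar y_h)$, $F=0$, $\psi=\bar\phi$, and $r=p$. By (3.1), (5.3), and (5.5), the number

$$R=\big(H_y(\bar y)-\bar\phi f_y(\bar y_h),z\big)+(\partial_\nu\bar\phi,v)_\Gamma$$

satisfies $|R|\le Ch^s\|v\|_\Gamma$. Subtracting $R$ from (4.8), we find

$$J_h'(\bar u_h)v-R=\big(H_y(\bar y_h)-H_y(\bar y),z\big)+(N\bar u_h-\partial_\nu\bar\phi,v)_\Gamma=(\mu\eta,z)+(\bar d+Ne,v)_\Gamma.$$

Since $I_h\bar u\in U_h^{ad}$, stationarity gives $J_h'(\bar u_h)v\le0$. Hence the left-hand side of (6.5) is at most $|R|+(\bar d,I_h\bar u-\bar u)_\Gamma$. We conclude by (6.2) and (6.3). ∎

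*Proof of Theorem* 6.1. Suppose that the first assertion fails for $\varepsilon=1/k$ and $C=k$, for every $k\in\mathbb N$. Then there is a sequence of meshes and stationary points along which $t=\|e\|_\Gamma>0$ satisfies

$$t\to0,\qquad h^s/t\to0.$$

In particular, $h\to0$ and $h/t\to0$. Passing to a subsequence, we may assume that $e/t\rightharpoonup w$ in $L^2(\Gamma)$. Then $\|w\|_\Gamma\le1$, and $w$ inherits the sign conditions (3.5) from $e$.

By (6.3), $(v-e)/t\to0$ in $L^2(\Gamma)$, so $(e,v)_\Gamma/t^2\to1$. Since $S$ is compact, both $Se/t$ and $Sv/t$ converge strongly to $Sw$. Moreover, $\|f_y(\bar y_h)-\bar b\|\le C\|\eta\|\to0$. Hence (6.4) and (5.4) show that

$$\eta/t\to Sw,\qquad z/t\to Sw\qquad\text{strongly in }L^2(\Omega).$$

Consequently $\eta z/t^2\to(Sw)^2$ in $L^1(\Omega)$. The functions $\mu$ are uniformly bounded and satisfy $|\mu-H_{yy}(\bar y)|\le C|\eta|$, so they converge to $H_{yy}(\bar y)$ weakly\* in $L^\infty(\Omega)$. Dividing (6.5) by $t^2$ and passing to the limit, we obtain

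$$\limsup\frac{(\bar d,e)_\Gamma}{t^2}+N+\int_\Omega H_{yy}(\bar y)(Sw)^2\,dx\le0.\tag{6.6}$$

By (3.2), $(\bar d,e)_\Gamma\ge0$. Thus (6.6) has two consequences. First, $(\bar d,e)_\Gamma/t^2$ is bounded, and so $(\bar d,w)_\Gamma=\lim(\bar d,e)_\Gamma/t=0$. As $\bar dw\ge0$ by (3.3) and (3.5), it follows that $w\in C_{\bar u}$. Second,

$$N+\int_\Omega H_{yy}(\bar y)(Sw)^2\,dx\le0.$$

Since $N>0$, this forces $w\ne0$. Since $\|w\|_\Gamma\le1$, it then contradicts (3.6). ∎
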